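# Sharp Convergence Rates for Variational Search Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational search distributions (VSD) learn a generative model of rare, fit designs from noisy black-box evaluations. Steinberg et al. (2025) showed that, with a Gaussian process surrogate on a finite design space, the Kullback–Leibler (KL) divergence to the true level-set distribution is $\mathcal O_{\mathbb P}(t^{-1/2})$ after $t$ evaluations. We determine the exact rate. In their setting it is $\Theta_{\mathbb P}(t^{-1})$ whenever the kernel has rank at least two. On a general design space, and for any batch size, it is $\Theta_{\mathbb P}(d_p(t)/t)$, where $d_p$ is the effective dimension of the kernel under the design prior $p$. We also prove a finite-time bound in expectation that holds uniformly over priors. For a fixed threshold, its constant grows only polylogarithmically with the rarity of fit designs. A matching lower bound for all adaptive algorithms shows that VSD is optimal in the worst case over priors, with no logarithmic gap.

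## 1 Introduction

Active generation is the task of learning to sample designs whose measured fitness exceeds a threshold, using few evaluations of the fitness function. The VSD method of Steinberg et al. (2025) reweights a prior over designs by a surrogate's probability of improvement (PI), samples from the result, and refits the surrogate. Their main theorem bounds the KL error by $\mathcal O_{\mathbb P}(t^{-1/2})$ when the surrogate is a Gaussian process (GP).

That guarantee leaves several questions open. Its proof requires every design to be evaluated many times, which never happens in a space of protein sequences. Its constants depend on the prior probabilities of individual designs, and it comes without a lower bound. The extension to continuous spaces and the benefit of batches were conjectured but not proved.

We answer these questions for the unmodified algorithm. Our contributions are: (1) the exact order of the KL error on arbitrary design spaces, with adaptive thresholds and any batch size; (2) a finite-time bound that depends on neither the prior nor the number of designs; (3) a matching lower bound for every algorithm; and (4) a logarithmic bound, on finite spaces, for the expected number of fit designs lost relative to an oracle.

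## 2 Method

This section recalls the problem and the algorithm, and then states our results. The proofs are in Appendix A.

### 2.1 The Problem of Active Generation

Let $\mathcal X$ be a measurable space of designs with a prior probability measure $p$. Evaluating $x$ returns $y=f(x)+\epsilon$, with independent Gaussian noise. We measure fitness in units of the noise standard deviation, so $\epsilon\sim\mathcal N(0,1)$. After $t$ evaluations we have data $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$ and a threshold $\tau_t$, which may be any function of $\mathcal D_t$.

With $\Psi$ the standard normal distribution function, the target $p(x\mid y>\tau_t,f)$ is
$$
q_t^*(dx)=\frac{\ell_t^*(x)}{Z_t^*}\,p(dx),\qquad \ell_t^*(x)=\Psi(f(x)-\tau_t),\qquad Z_t^*=\int\ell_t^*\,dp .
$$

**Assumption 2.1.** The function $f$ is a jointly measurable draw from $\mathcal{GP}(0,k)$. Here $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ for a measurable map $\varphi$ into a separable Hilbert space, and $\sup_x k(x,x)\le\kappa<\infty$.

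**Assumption 2.2.** All thresholds lie in a fixed interval $[\tau_-,\tau_+]$.

Assumption 2.1 covers every kernel on a finite set and every bounded continuous kernel on a separable metric space. We do not need $p$ to have full support, or $f$ to have bounded sample paths.

### 2.2 Variational Search Distributions

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance. VSD with GP-PI maximizes the evidence lower bound $\int\log\ell_t\,dq-\mathbb D_{\rm KL}[q\|p]$ over $q$. The unconstrained maximizer $p(x\mid y>\tau_t,\mathcal D_t)$ is
$$
q_t(dx)=\frac{\ell_t(x)}{Z_t}\,p(dx),\qquad \ell_t(x)=\Psi\!\left(\frac{\mu_t(x)-\tau_t}{\sqrt{1+\sigma_t^2(x)}}\right),\qquad Z_t=\int\ell_t\,dp .
$$
We keep the identifiability condition of Steinberg et al. (2025).

**Assumption 2.3.** The variational family contains $q_t$, and VSD samples from it.

With batch size $B$, the design $x_{i+1}$ is drawn from $q_{b(i)}$, where $b(i)=B\lfloor i/B\rfloor$. The index $t$ always counts evaluations. The error of interest is
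$$
\mathrm{KL}_t:=\mathbb D_{\rm KL}[q_t\|q_t^*].
$$

### 2.3 Theoretical Analysis

For a finite measure $\nu$ and a positive trace-class operator $S$, write
$$
\Sigma_\nu=\int\varphi\otimes\varphi\,d\nu,\qquad N(S)=\operatorname{tr}\big(S(I+S)^{-1}\big).
$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_p$. The effective dimension under $p$, and its supremum over probability measures, are
$$
d_p(t)=N(t\Sigma_p)=\sum_j\frac{t\lambda_j}{1+t\lambda_j},\qquad d_*(t)=\sup_\nu d_\nu(t).
$$
Both are nondecreasing in $t$ and at most $\operatorname{rank}k\le|\mathcal X|$.

**Theorem 2.1 (exact rate).** *Let Assumptions 2.1–2.3 hold. For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta,\kappa,\tau_\pm$, such that for all $t\ge1$ and all batch sizes,*
$$
\mathbb P\!\left[\mathrm{KL}_t> C\,\frac{d_p(t)}{t}\right]\le\delta
\quad\text{and, if }\lambda_2>0,\quad
\mathbb P\!\left[\mathrm{KL}_t< c\,\frac{\lambda_2}{\lambda_1}\frac{d_p(t)}{t}\right]\le\delta .
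$$
*Thus $\mathrm{KL}_t\in\mathcal O_{\mathbb P}(d_p(t)/t)$, and $\mathrm{KL}_t\in\Theta_{\mathbb P}(d_p(t)/t)$ if $\lambda_2>0$. These two asymptotic statements also hold when Assumption 2.2 is weakened to $\sup_t|\tau_t|<\infty$ almost surely.*

On a finite space with a full-support prior, the theorem improves $t^{-1/2}$ to $t^{-1}$. This is the exact order when $\operatorname{rank}k\ge2$. Some rank condition is needed for the lower bound, since a constant $f$ gives $\mathrm{KL}_t=0$. After $T$ rounds of size $B$ the error is of order $1/(BT)$, so batching gives a full linear speed-up.

On a general space, $\sum_j\lambda_j\le\kappa$ implies $d_p(t)/t\to0$. VSD is therefore consistent on continuous and mixed spaces without any smoothness condition.

The next result is a finite-time bound in expectation. Set
$$
\Lambda=1+\kappa+\max(\tau_+,0)^2,\qquad \Delta=\tau_+-\tau_- .
$$

**Theorem 2.2 (finite-time bound).** *Let Assumptions 2.1–2.3 hold, with $B=1$. There is a universal constant $C$ such that, for every prior and every $t\ge1$,*
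$$
\mathbb E[\mathrm{KL}_t]\le C_0\,\frac{d_*(t)}{t},\qquad C_0:=C\Lambda^{10}e^{288\Lambda^2\Delta^2}.
$$

For a fixed threshold $\tau$ we have $\Delta=0$. If $\tau\ge0$, a draw from $p$ exceeds the threshold with probability $Z_0\le e^{-\tau^2/(2(1+\kappa))}$. Hence, for either sign of $\tau$,
$$
\Lambda\le(1+\kappa)\big(1+2\log(1/Z_0)\big).
$$
The bound thus depends on rarity only through a power of $\log(1/Z_0)$.

No other algorithm has a better dependence on the kernel and the budget.

**Theorem 2.3 (lower bound for all algorithms).** *Let Assumption 2.1 hold, fix a threshold $\tau$, and suppose $d_*(t)>1$. There is a finitely supported prior $p$ with the following property. Every algorithm that knows $k$ and $p$, makes $t$ adaptive and possibly randomized evaluations anywhere in $\mathcal X$, and outputs a distribution $\hat q$, satisfies*
$$
\mathbb P\!\left[\mathbb D_{\rm KL}[\hat q\|q_t^*]\ge c\,\frac{d_*(t)-1}{t}\right]\ge1-\delta
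$$
*for each $\delta\in(0,1)$, where $c>0$ depends only on $\delta,\kappa,\tau$.*

**Corollary 2.1 (optimality of VSD).** *For a fixed threshold, $B=1$ and $d_*(t)\ge3/2$,*
$$
\sup_p\ \inf_{\rm algorithms}\mathbb E\,\mathbb D_{\rm KL}[\hat q\|q_t^*]\ \asymp\ \sup_p\mathbb E[\mathrm{KL}_t]\ \asymp\ \frac{d_*(t)}{t},
$$
*with constants depending only on $\kappa$ and $\tau$. As $t\to\infty$, this gives the following orders, with kernel-dependent constants.*

| Design space and kernel | Optimal worst-case error, attained by VSD |
|---|---|
| Any space, $2\le\operatorname{rank}k<\infty$ | $t^{-1}$ |
| $[0,1]^D$, squared exponential | $t^{-1}(\log t/\log\log t)^D$ |
| $[0,1]^D$, Matérn with smoothness $\alpha>0$ | $t^{-2\alpha/(2\alpha+D)}$ |

Theorem 2.2 is informative long before the space can be enumerated. Consider sequences in $\mathcal V^M$, and a kernel whose features each depend on at most $r$ sites. Then
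$$
d_*(t)\le\sum_{j\le r}\binom Mj(|\mathcal V|-1)^j ,
$$
which is polynomial in $M$ for fixed $r$.

Finally, let $H_T=\sum_{t=1}^T\mathbb 1[y_t>\tau_{t-1}]$ count the hits of VSD. Let $H_T^*$ be the same count for an oracle that uses the same thresholds and draws its $t$-th design from $q^*_{t-1}$.

**Corollary 2.2 (hits).** *Under the conditions of Theorem 2.2,*
$$
0\le\mathbb E[H_T^*-H_T]\le1+10\,C_0\sum_{t=1}^{T-1}\frac{d_*(t)}t .
$$

On a finite space this is $\mathcal O(\log T)$. The corresponding result of Steinberg et al. (2025) concerns $\mathbb E|H_T^*-H_T|$, and gives $\mathcal O(\sqrt T)$ for this expected shortfall.

## 3 Related Work

We first discuss guarantees for learning reweighted distributions, and then the origins of our tools.

The closest result is the main theorem of Steinberg et al. (2025), which we improve. Oliveira et al. (2025) prove asymptotic approximation results for generative models trained directly on utility values, without a surrogate. Renganathan and Booth (2026) prove total-variation convergence of a surrogate-guided importance sampler, assuming that the surrogate is consistent. Qing et al. (2026) study GP prediction error under a Boltzmann distribution induced by $f$. For a variance-reduction algorithm on continuous spaces, their leading term is $e^{\mathcal O(\sqrt{\log t})}\gamma_t/t$, where $\gamma_t$ is the maximum information gain.

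Fast rates arising from the curvature of the KL divergence are known in KL-regularized bandits and tilted sampling (Zhao et al., 2025; Ji et al., 2026; Pedramfar and Ravanbakhsh, 2026). Those works obtain logarithmic or polylogarithmic cumulative regret for exponentially tilted targets. Our theorems concern the last iterate of VSD. Dividing an information-gain bound by $t$ would not give them, since it loses a factor $\log t$ for both finite-rank and squared exponential kernels (Janz et al., 2026).

For independent designs, the effective dimension controls GP learning curves from below (Opper and Vivarelli, 1999) and from above (Mourtada and Rosasco, 2022). The latter argument uses exchangeability, which VSD lacks. Our substitute, Lemma A.4, is a linear estimator with predictable weights, in the spirit of Deshpande et al. (2018). Lemma A.5 builds on the monotonicity of leverage scores under reweighting (see Cohen et al., 2015). Lemma A.6 combines a higher-power elliptical potential (Carpentier et al., 2020) with the leave-one-out argument of Mourtada and Rosasco. The hard prior in Theorem 2.3 comes from a duality argument in the style of Kiefer and Wolfowitz (1960). The growth rates of the maximum effective dimension are due to Janz et al. (2026).

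## 4 Conclusion

The effective dimension determines how fast VSD with GP-PI converges, both for a given prior and in the worst case over priors. In that worst case, VSD cannot be improved by more than a constant factor.

Our analysis retains a well-specified GP and an exact variational family, and it does not cover neural classifiers. We have not optimized the dependence of the constants on $\kappa$ and $\tau_\pm$. Theorem 2.3 also leaves room for other algorithms to beat VSD on particular priors.

## References

- A. Carpentier, C. Vernade, Y. Abbasi-Yadkori (2020). The elliptical potential lemma revisited. arXiv:2010.10182.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- D. Janz, A. Akhavan, A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
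- K. Ji, Q. Zhao, H. Zhao, Q. Di, Q. Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- J. Mourtada, L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- R. Oliveira, D. M. Steinberg, E. V. Bonilla (2025). Generative Bayesian optimization: generative models as acquisition functions. arXiv:2510.25240.
- M. Opper, F. Vivarelli (1999). General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*.
- M. Pedramfar, S. Ravanbakhsh (2026). The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908.
- J. Qing, H. Moss, M. Sachs (2026). Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654.
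- A. Renganathan, A. S. Booth (2026). Surrogate-guided adaptive importance sampling for failure probability estimation. arXiv:2603.20959.
- D. M. Steinberg, R. Oliveira, C. S. Ong, E. V. Bonilla (2025). Variational search distributions. *ICLR*. arXiv:2409.06142.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

## A Theoretical Analysis for GP-PI

The upper bounds reduce the KL error to a weighted posterior variance, and then control that variance through leverage scores. The lower bounds rest on a small-ball estimate for pairs of designs.

### A.1 Gaussian process posterior

Let $\mathfrak F_t=\sigma(\mathcal D_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathfrak F_t]$. A design chosen from past data and independent randomness carries no further information about $f$. The usual posterior formulas therefore hold under adaptive sampling. With $S_t=\sum_{i\le t}\varphi(x_i)\otimes\varphi(x_i)$,
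$$
\sigma_t^2(x)=\langle\varphi(x),(I+S_t)^{-1}\varphi(x)\rangle
=\min_{c\in\mathbb R^t}\Big\{\Big\|\varphi(x)-\sum_{i\le t} c_i\varphi(x_i)\Big\|^2+\sum_{i\le t}c_i^2\Big\}.\tag{1}
$$
Moreover, $\ell_t=\mathbb E_t\ell_t^*$ and $Z_t=\mathbb E_tZ_t^*$.

For a design $z$, let $\varphi^z$ be the projection of $\varphi$ onto $\varphi(z)^\perp$. Define $S_t^z$ and $\Sigma_\nu^z$ using $\varphi^z$ in place of $\varphi$. Conditioning on $f(z)$ as well as the data gives $f(x)$ the variance $v_z(x;S_t^z)$, where
$$
v_z(x;S):=\langle\varphi^z(x),(I+S)^{-1}\varphi^z(x)\rangle
=\sup_u\big\{2\langle u,\varphi^z(x)\rangle-\|u\|^2-\langle u,Su\rangle\big\}.\tag{2}
$$
The supremum shows that $v_z(x;S)$ is convex and nonincreasing in $S\succeq0$, and lower semicontinuous in the weak operator topology.

We use two consequences of the min–max principle. The function $N$ is nondecreasing in the operator order, and $\lambda_j(\Sigma_\nu^z)\ge\lambda_{j+1}(\Sigma_\nu)$.

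### A.2 Auxiliary results

Write $g=-\log\Psi$. This function is positive and decreasing, and $0<g''<1$, because $1-g''$ is the variance of a truncated standard normal variable.

**Lemma A.1.** *We have $(g')^2\le2g$, so $\sqrt g$ is $2^{-1/2}$-Lipschitz. Let $G\sim\mathcal N(m,v)$, $\ell=\mathbb E\Psi(G)$ and $L=\log(1/\ell)$. Then*
$$
\log\frac{\ell}{\Psi(G)}\le vL+g'(m)(G-m)+\tfrac12(G-m)^2,\qquad g'(m)^2\le2(1+v)L .
$$

*Proof.* Since $g''\le1$, we have $0\le g(u-g'(u))\le g(u)-g'(u)^2/2$. This is the first claim.

Next, $g(\beta u)\le\beta^2g(u)$ for $\beta\ge1$. For $u\ge0$ this follows from monotonicity. For $u<0$, the bound $g(u)\ge u^2/2$ gives
$$
\sqrt{g(\beta u)}\le\sqrt{g(u)}+(\beta-1)|u|/\sqrt2\le\beta\sqrt{g(u)}.
$$
As $L=g(m/\sqrt{1+v})$, we obtain $g(m)\le(1+v)L$, and hence the bound on $g'(m)^2$. Finally, $g(G)\le g(m)+g'(m)(G-m)+(G-m)^2/2$. Subtracting $L$ completes the proof. ∎

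Define
$$
V_t=\int\sigma_t^2\,\big(1+\log(1/\ell_t)\big)\,dq_t .
$$

**Lemma A.2.** *We have $\mathbb E_t\mathrm{KL}_t+\mathbb E_t\log(Z_t/Z_t^*)\le V_t$, and both terms on the left are nonnegative. Also, $V_t\le\kappa(1+\log(1/Z_t))$.*

*Proof.* By definition,
$$
\mathrm{KL}_t+\log(Z_t/Z_t^*)=\int\log(\ell_t/\ell_t^*)\,dq_t .
$$
Take $\mathbb E_t$ and apply Lemma A.1 at each $x$, where the linear term has mean zero. Jensen's inequality gives $\mathbb E_t\log(Z_t/Z_t^*)\ge0$. The last claim follows from $\sigma_t^2\le\kappa$ and the concavity of $\ell\mapsto\ell(1+\log(1/\ell))$. ∎

To handle moving thresholds, we compare with the fixed threshold $\tau_+$. Set
$$
a_*(x)=\Psi(f(x)-\tau_+),\quad a_t=\mathbb E_ta_*,\quad A_*=\int a_*\,dp,\quad A_t=\int a_t\,dp .
$$
Both $a_t(x)$ and $A_t$ are martingales with values in $(0,1)$. We also fix
$$
\theta=\frac1{6\Lambda},\qquad\eta=\frac{\theta^2}8,\qquad\Gamma=e^{\Delta^2/(2\eta)},\qquad U_t=\int\sigma_t^2\,a_t^{1-2\eta}\,dp .
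$$
We will repeatedly use $1+\log(1/a)\le a^{-\zeta}/\zeta$ for $a,\zeta\in(0,1]$.

**Lemma A.3.** *For all $t$ and $x$,*
$$
\mathbb E\,a_t(x)^{-\theta}\le2,\qquad\mathbb EA_t^{-\theta}\le2,\qquad\mathbb E\sup_sA_s^{-\theta}\le8.\tag{3}
$$
*In addition, $\ell_t\ge a_t$ and*
$$
\frac{dq_t}{dp}\ge\frac{A_t^\eta}{\Gamma}\cdot\frac{a_t}{A_t},\qquad V_t\le\frac{\Gamma}{\eta}\cdot\frac{U_t}{A_t}.\tag{4}
$$

*Proof.* Let $\bar\tau=\max(\tau_+,0)$. Since $g$ is decreasing and $\sqrt g$ is Lipschitz,
$$
g(f(x)-\tau_+)\le3\big(\log2+\bar\tau^2/2+f(x)^2/2\big).
$$
Therefore
$$
\mathbb E\,a_*(x)^{-\theta}\le e^{3\theta(\log2+\bar\tau^2/2)}(1-3\theta\kappa)^{-1/2}\le\sqrt2\cdot\sqrt2 .
$$
Jensen's inequality gives the first two bounds in (3). Doob's $L^2$ inequality for the submartingale $A_s^{-\theta/2}$ gives the third.

Write $a_t(x)=\Psi(u)$. Then $\ell_t(x)=\Psi(u+w)$ for some $w\in[0,\Delta]$. By convexity of $g$ and Lemma A.1,
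$$
0\le\log(\ell_t/a_t)\le\Delta\sqrt{2g(u)}\le\eta g(u)+\Delta^2/(2\eta).
$$
So $a_t\le\ell_t\le\Gamma a_t^{1-\eta}$, and by concavity $A_t\le Z_t\le\Gamma A_t^{1-\eta}$. This gives the first bound in (4). The second follows from
$$
\ell_t\big(1+\log(1/\ell_t)\big)\le\Gamma a_t^{1-\eta}\big(1+\log(1/a_t)\big)\le(\Gamma/\eta)\,a_t^{1-2\eta}.\qquad∎
$$

The next lemma replaces the realized designs by their sampling distributions. It loses only a constant factor, whatever the dimension.

**Lemma A.4.** *Let $Q_i$ be the law of $x_{i+1}$ given $\mathfrak F_i$. For $s<t$ and $m=t-s$,*
$$
\mathbb E_sU_t\le\frac{2(1+\kappa)}m\sum_{i=s}^{t-1}\mathbb E_s\int a_i^{1-2\eta}\,\big\langle\varphi,(I+m\Sigma_{Q_i})^{-1}\varphi\big\rangle\,dp .
$$

*Proof.* Fix $x$. For $s\le i<t$, put
$$
u_i=(I+m\Sigma_{Q_i})^{-1}\varphi(x),\qquad c_{i+1}=\langle u_i,\varphi(x_{i+1})\rangle,\qquad\xi_i=c_{i+1}\varphi(x_{i+1})-\Sigma_{Q_i}u_i .
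$$
Then
$$
\mathbb E_i\xi_i=0,\qquad \mathbb E_ic_{i+1}^2=\langle u_i,\Sigma_{Q_i}u_i\rangle,\qquad \mathbb E_i\|\xi_i\|^2\le\kappa\langle u_i,\Sigma_{Q_i}u_i\rangle .
$$
Averaging the identities $\varphi(x)=u_i+m\Sigma_{Q_i}u_i$ over $i$ gives
$$
\varphi(x)-\sum_ic_{i+1}\varphi(x_{i+1})=\frac1m\sum_iu_i-\sum_i\xi_i .
$$
Use these coefficients in (1), with the earlier ones set to zero. We obtain $\sigma_t^2(x)\le P_t$, where
$$
P_j=\frac2m\sum_{s\le i<j}\|u_i\|^2+2\Big\|\sum_{s\le i<j}\xi_i\Big\|^2+\sum_{s\le i<j}c_{i+1}^2 .
$$

Let $W_i=a_i(x)^{1-2\eta}$. The variable $P_{i+1}$ is determined by $(\mathfrak F_i,x_{i+1})$. Since $\mathbb E[a_{i+1}(x)\mid\mathfrak F_i,x_{i+1}]=a_i(x)$, concavity gives $\mathbb E[W_{i+1}\mid\mathfrak F_i,x_{i+1}]\le W_i$. Hence
$$
\begin{aligned}
\mathbb E_i[W_{i+1}P_{i+1}]\le W_i\,\mathbb E_iP_{i+1}
&\le W_iP_i+W_i\Big(\frac2m\|u_i\|^2+(2\kappa+1)\langle u_i,\Sigma_{Q_i}u_i\rangle\Big)\\
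&\le W_iP_i+\frac{2(1+\kappa)}m\,W_i\langle\varphi(x),u_i\rangle .
\end{aligned}
$$
Sum over $i$, use $P_s=0$, and integrate over $x$. ∎

For a finite measure $\nu$, define the leverage measure
$$
\rho_\nu(dx)=\langle\varphi(x),(I+\Sigma_\nu)^{-1}\varphi(x)\rangle\,\nu(dx),
$$
whose total mass is $N(\Sigma_\nu)$. We next show that designs with a small sampling weight carry little leverage on average.

**Lemma A.5.** *Let $h$ be an almost surely bounded random function with $h\ge a_i$ for some fixed $i$. Let $J\ge0$ be a random variable with $\mathbb EJ^{1+\theta}\le2$. Then, for $m\ge1$,*
$$
\mathbb E\Big[J\int h^{-2\eta}\,d\rho_{mhp}\Big]\le\mathbb E\big[J\,N(m\Sigma_{hp})\big]+2d_p(m).
$$

*Proof.* For a measure $\nu$ and a set $E$, put $S=\Sigma_{\nu|E}$ and $T=\Sigma_{\nu|E^c}$. Then
$$
\rho_\nu(E)=\operatorname{tr}\big(S(I+T+S)^{-1}\big)=N\big((I+T)^{-1/2}S(I+T)^{-1/2}\big).
$$
The first expression is nonincreasing in $T$, and the second is nondecreasing in $S$.

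Take $E=\{h\le\varepsilon\}$. Replacing $h$ by the constant $\varepsilon$ increases $S$ and decreases $T$. So, for every realization of $h$,
$$
\rho_{mhp}(\{h\le\varepsilon\})\le\rho_{m\varepsilon p}(\{h\le\varepsilon\}).\tag{5}
$$
The measure $\rho_{m\varepsilon p}$ is deterministic, and its mass is at most $d_p(m)$ when $\varepsilon\le1$.

By (3), $\mathbb P[h(x)\le\varepsilon]\le2\varepsilon^\theta$. For $\varepsilon\le1$, Hölder's inequality then gives
$$
\mathbb E\big[J\,\mathbb 1[h(x)\le\varepsilon]\big]\le2\varepsilon^{\theta^2/(1+\theta)}\le2\varepsilon^{4\eta}.
$$
Now integrate the inequality
$$
h^{-2\eta}\le1+\int_0^12\eta\,\varepsilon^{-2\eta-1}\,\mathbb 1[h\le\varepsilon]\,d\varepsilon
$$
against $J\rho_{mhp}$, apply (5), and take expectations. The second term contributes at most $d_p(m)\int_0^14\eta\,\varepsilon^{2\eta-1}d\varepsilon=2d_p(m)$. ∎

**Lemma A.6.** *For any sequence of designs,*
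$$
\sum_{s<t}\sigma_s^4(x_{s+1})\le\kappa(1+\kappa)\,d_*(t).
$$
*Furthermore, $\bar d(t):=\sup_{x_1,\dots,x_t}N(S_t)$ satisfies $\bar d(t)\le d_*(t)\le(1+\kappa)\bar d(t)$.*

*Proof.* Taking $\nu$ to be the empirical measure shows that $N(S_t)\le d_*(t)$. Let $R_s=(I+S_s)^{-1}$. By Cauchy–Schwarz and the Sherman–Morrison formula,
$$
\sigma_s^4(x_{s+1})\le\kappa\|R_s\varphi(x_{s+1})\|^2\le\kappa(1+\kappa)\operatorname{tr}(R_s-R_{s+1}).
$$
The traces sum to $\operatorname{tr}(I-R_t)=N(S_t)$.

For the last inequality, draw $x_1,\dots,x_t$ independently from $\nu$, and let $v=\sigma_{t-1}^2(x_t)\le\kappa$. Symmetry and Sherman–Morrison give $\mathbb EN(S_t)=t\,\mathbb E[v/(1+v)]$. Convexity of the inverse gives $\mathbb Ev\ge\operatorname{tr}(\Sigma_\nu(I+t\Sigma_\nu)^{-1})=d_\nu(t)/t$. ∎

The remaining two lemmas serve the lower bounds. Given densities $r=dq/dp$ and $r^*=dq^*/dp$, write $\Xi=(\sqrt r-\sqrt{r^*})^2$. The Hellinger inequality states that $\mathbb D_{\rm KL}[q\|q^*]\ge\int\Xi\,dp$.

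**Lemma A.7.** *Let $f\sim\mathcal{GP}(0,k)$ be conditionally Gaussian given a $\sigma$-algebra $\mathfrak G$. Let the density $r$ and the threshold $\tau\in[\tau_-,\tau_+]$ be $\mathfrak G$-measurable, and let $r^*$ be the target density for $\tau$. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta,\kappa,\tau_\pm$, such that for all $x,z$,*
$$
\mathbb P\big[\Xi(x)+\Xi(z)<\varepsilon\operatorname{Var}(f(x)\mid\mathfrak G,f(z))\big]\le\delta .
$$

*Proof.* Choose $M$, depending only on $\delta$ and $\kappa$, so that $E=\{|f(x)|\le M,\ |f(z)|\le M\}$ has probability at least $1-\delta/2$.

The vector $(\sqrt{r(z)},\sqrt{r(x)})$ lies on a ray with a $\mathfrak G$-measurable angle $\omega\in[0,\pi/2]$. The vector $(\sqrt{r^*(z)},\sqrt{r^*(x)})$ has angle $\Omega(f(x))$, where
$$
\Omega(u)=\arctan\sqrt{\Psi(u-\tau)/\Psi(f(z)-\tau)} .
$$
This angle does not involve the normalizing constant. On $E$, the squared length of the second vector is at least $c_1=\Psi(-M-\tau_+)$, since the normalizing constant is at most one. Thus, on $E$,
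$$
\Xi(x)+\Xi(z)\ge c_1\sin^2\big(\omega-\Omega(f(x))\big)\ge\frac{4c_1}{\pi^2}\big(\omega-\Omega(f(x))\big)^2 .
$$
By compactness, $\Omega'\ge c_2>0$ on $[-M,M]$, uniformly over $|f(z)|\le M$ and $\tau\in[\tau_-,\tau_+]$.

Let $v$ be the conditional variance in the statement. The event in question cannot occur when $v=0$. When $v>0$, its intersection with $E$ confines $f(x)$ to an interval that is determined by $(\mathfrak G,f(z))$ and has length at most $\pi\sqrt{\varepsilon v/c_1}/c_2$. The conditional density of $f(x)$ is at most $(2\pi v)^{-1/2}$. This intersection therefore has probability at most $\delta/2$ for small enough $\varepsilon$. ∎

**Lemma A.8.** *Let $w\ge0$ be deterministic and $\nu$-integrable. Let $Y\ge0$ be a jointly measurable random function with $\mathbb P[Y(u)<w(u)]\le\delta$ for every $u$. Then*
$$
\mathbb P\Big[\int Y\,d\nu<\tfrac12\int w\,d\nu\Big]\le2\delta .
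$$

*Proof.* The event implies $\int w\,\mathbb 1[Y<w]\,d\nu>\frac12\int w\,d\nu$. The left side has mean at most $\delta\int w\,d\nu$, so Markov's inequality applies. ∎

### A.3 Asymptotic convergence

**Proof of Theorem 2.1.**

*Upper bound.* Apply Lemma A.4 with $s=0$ and $Q_i=q_{b(i)}$. The measure $Q_i$ is $\mathfrak F_{b(i)}$-measurable and dominates $a_{b(i)}p$. Also, $a_i(x)^{1-2\eta}$ is a supermartingale. Hence the $i$-th summand is at most
$$
\frac1t\,\mathbb E\int a_{b(i)}^{-2\eta}\,d\rho_{t\,a_{b(i)}p}\le\frac{3d_p(t)}t ,
$$
by Lemma A.5 with $J=1$ and $h=a_{b(i)}\le1$. Lemma A.2 and (4) now give
$$
\mathbb E[A_t\mathrm{KL}_t]\le\frac\Gamma\eta\,\mathbb EU_t\le\frac{6(1+\kappa)\Gamma}{\eta}\cdot\frac{d_p(t)}t .
$$
By (3), $\mathbb P[A_t<\beta]\le2\beta^\theta$. Choose $\beta$ to make this at most $\delta/2$, and apply Markov's inequality to $A_t\mathrm{KL}_t$.

*Reduction to independent designs.* We simulate VSD by rejection sampling. Take a stream of triples $(x_j',y_j',\upsilon_j)$. The $x_j'$ are independent draws from $p$, each $y'_j$ is a noisy evaluation at $x_j'$, and the $\upsilon_j$ are independent and uniform on $[0,1]$. To produce evaluation $i+1$, advance along the stream until $\upsilon_j\le\ell_{b(i)}(x_j')$, and accept $(x_j',y_j')$. This gives the correct joint law of $f$ and the data.

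Given the past, the number of triples used for that evaluation has mean $1/Z_{b(i)}\le1/A_{b(i)}$. Let $n=C_1t$ for an integer $C_1\ge1$. By (3) and Markov's inequality, the first $t$ evaluations use more than $n$ triples with probability at most
$$
8\beta^\theta+\frac1{\beta C_1}\qquad\text{for any }\beta>0 .
$$
Choose $\beta$ and then $C_1$ to make this at most $\delta$.

Let $\mathfrak G$ be generated by the first $n$ triples. If these suffice, $(q_t,\tau_t)$ is a function of them. If they do not, replace the pair by $(p,\tau_+)$. The resulting pair is $\mathfrak G$-measurable and differs from $(q_t,\tau_t)$ with probability at most $\delta$. Let $\Xi$ refer to this pair.

*Lower bound.* Put $S^z=\sum_{j\le n}\varphi^z(x'_j)\otimes\varphi^z(x_j')$. The designs $x_1',\dots,x_n'$ are independent of $f$. Condition on them, and apply Lemma A.7 and then Lemma A.8 with the measure $p\otimes p$. With probability at least $1-2\delta$,
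$$
\int\Xi\,dp=\frac12\iint\big(\Xi(x)+\Xi(z)\big)\,p(dx)p(dz)\ge\frac\varepsilon4\iint v_z(x;S^z)\,p(dx)p(dz).\tag{6}
$$

Fix $z$, and let $(\lambda_j^z,e_j)$ be the eigenpairs of $\Sigma_p^z$. Then
$$
\int v_z(x;S^z)\,p(dx)=\sum_j\lambda_j^z\langle e_j,(I+S^z)^{-1}e_j\rangle\ge\sum_j\frac{\lambda_j^z}{1+\langle e_j,S^ze_j\rangle}.
$$
We have $\mathbb E\langle e_j,S^ze_j\rangle=n\lambda_j^z$ and $\lambda^z_j\ge\lambda_{j+1}$. By Markov's inequality, the $j$-th term is at least $\delta\lambda_{j+1}/(1+n\lambda_{j+1})$ with probability at least $1-\delta$.

Apply Lemma A.8 first over $j$ and then over $z$. With probability at least $1-4\delta$, the double integral on the right of (6) is at least
$$
\frac\delta4\sum_{j\ge2}\frac{\lambda_j}{1+n\lambda_j}\ge\frac\delta4\cdot\frac{\lambda_2}{2\lambda_1}\cdot\frac{d_p(n)}n\ge\frac{\delta}{8C_1}\cdot\frac{\lambda_2}{\lambda_1}\cdot\frac{d_p(t)}t .
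$$
The total failure probability is at most $7\delta$. Replacing $\delta$ by $\delta/7$ proves the lower bound.

*Almost surely bounded thresholds.* Clip the thresholds to $[-M,M]$. The clipped and original runs coincide on $\{\sup_t|\tau_t|\le M\}$, whose probability tends to one as $M\to\infty$. ∎

### A.4 Finite-time convergence

The bound above controls $A_t\mathrm{KL}_t$, and $A_t$ can be very small. To remove this factor, we restart the analysis at an earlier time $s$ and show that $A_t/A_s$ is rarely small.

**Proof of Theorem 2.2.** We prove the stronger bound
$$
\mathbb EV_t\le C_0\,d_*(t)/t,\tag{7}
$$
which implies the theorem by Lemma A.2. Fix an integer $s$ with $0\le s\le t/2$. Put $m=t-s$, $Y=\log(A_s/A_t)$ and $h_i=a_i/A_i$.

*The event $Y\le1$.* By (4),
$$
I+m\Sigma_{q_i}\succeq\Gamma^{-1}A_i^\eta\,(I+m\Sigma_{h_ip}).
$$
Lemma A.4 therefore yields
$$
\mathbb E\frac{U_t}{A_s}\le\frac{2(1+\kappa)\Gamma}{m^2}\sum_{i=s}^{t-1}\mathbb E\Big[J_i\int h_i^{-2\eta}\,d\rho_{mh_ip}\Big],\qquad J_i=\frac{A_i^{1-3\eta}}{A_s}.
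$$
Since $(1-3\eta)(1+\theta)\ge1$ and $A_i$ is a martingale bounded by one,
$$
\mathbb EJ_i^{1+\theta}\le\mathbb E\big[A_iA_s^{-1-\theta}\big]=\mathbb EA_s^{-\theta}\le2 .
$$
In particular, $\mathbb EJ_i\le2$. Moreover, $h_i\ge a_i$, and $h_ip$ is a probability measure. Lemma A.5 thus bounds each summand by $4d_*(m)$. Using (4) again, together with $m\ge t/2$,
$$
\mathbb E\big[V_t\mathbb 1[Y\le1]\big]\le\frac{e\Gamma}\eta\,\mathbb E\frac{U_t}{A_s}\le\frac{16e(1+\kappa)\Gamma^2}{\eta}\cdot\frac{d_*(t)}t.\tag{8}
$$

*The event $Y>1$.* Let $\zeta=\theta/6$, so that $\eta\le\zeta\le1/2$, and write $Y_+=\max(Y,0)$. Lemma A.2 and $Z_t\ge A_t$ give
$$
V_t\mathbb 1[Y>1]\le\kappa\big(2+\log(1/A_s)\big)Y_+^4\le\kappa\zeta^{-1}A_s^{-\zeta}\,Y_+^4.\tag{9}
$$
Two applications of Jensen's inequality give
$$
Y\le\mathbb E_t\log(A_s/A_*),\qquad\log(A_s/A_*)\le\int\log(a_s/a_*)\,h_s\,dp .
$$

Write $L_s=\log(1/a_s)$. By Lemma A.1, the positive part of $\log(a_s(x)/a_*(x))$ has $L^4$ norm, conditionally on $\mathfrak F_s$, at most
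$$
\sigma_s^2L_s+3^{1/4}\sigma_s\sqrt{2(1+\kappa)L_s}+\tfrac12\,105^{1/4}\sigma_s^2\le3\sqrt{1+\kappa}\,\sigma_s(1+L_s).
$$
Here all functions are evaluated at $x$, and we used $\sigma_s\le\sqrt\kappa$. Conditional Jensen, Minkowski and Hölder now give
$$
\mathbb E_sY_+^4\le81(1+\kappa)^2\Big(\int\sigma_s^4h_s\,dp\Big)\Big(\int(1+L_s)^{4/3}h_s\,dp\Big)^3 .
$$

Since $1+L_s\le a_s^{-\zeta}/\zeta$, concavity of $a\mapsto a^{1-4\zeta/3}$ bounds the last factor by $\zeta^{-4}A_s^{-4\zeta}$. Because $B=1$, (4) gives
$$
\int\sigma_s^4h_s\,dp\le\Gamma A_s^{-\eta}\,\mathbb E_s\sigma_s^4(x_{s+1}).
$$
Substituting into (9), and using $5\zeta+\eta\le\theta$, we obtain
$$
\mathbb E\big[V_t\mathbb 1[Y>1]\big]\le81\kappa(1+\kappa)^2\zeta^{-5}\,\Gamma\ \mathbb E\big[A_s^{-\theta}\sigma_s^4(x_{s+1})\big].\tag{10}
$$

*Choice of $s$.* Lemma A.6 holds for every realization of the designs. Together with (3), it gives
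$$
\sum_{s<t}\mathbb E\big[A_s^{-\theta}\sigma_s^4(x_{s+1})\big]\le8\kappa(1+\kappa)\,d_*(t).
$$
There are at least $t/2$ admissible values of $s$. For one of them, the expectation on the right of (10) is therefore at most $16\kappa(1+\kappa)d_*(t)/t$.

Add (8) and (10) for this $s$. Since $1+\kappa\le\Lambda$, $\zeta^{-1}=36\Lambda$, $\eta^{-1}=288\Lambda^2$ and $\Gamma^2=e^{288\Lambda^2\Delta^2}$, we arrive at (7). ∎

### A.5 Lower bound for all algorithms

**Proof of Theorem 2.3.** Fix any $z\in\mathcal X$, and put $\varepsilon_0=(d_*(t)-1)/(4t)$.

*A hard distribution.* We claim that some finitely supported probability measure $\bar p$ satisfies
$$
\bar p\big(\{x:v_z(x;S_t^z)\ge\varepsilon_0\}\big)\ge\tfrac12\qquad\text{for all }x_1,\dots,x_t\in\mathcal X.\tag{11}
$$
Suppose not, and let $F\subset\mathcal X$ be finite and nonempty. Consider the game in which one player picks $x\in F$ and the other picks $x_1,\dots,x_t$. The second player wins if $v_z(x;S_t^z)<\varepsilon_0$. The payoff matrix has finitely many distinct columns. By the minimax theorem, some finite mixture of $t$-tuples wins against each $x\in F$ with probability at least $1/2$.

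Let $S_F$ be twice the mean of $S_t^z$ under this mixture. For each $x\in F$, the operator $S_F$ dominates the conditional mean of $S_t^z$ given a win against $x$. Convexity and monotonicity in (2) then give $v_z(x;S_F)\le\varepsilon_0$ for all $x\in F$.

The operators $S_F$ have norm at most $2t\kappa$. As a net indexed by inclusion, they have a cluster point $S\succeq0$ in the weak operator topology. By lower semicontinuity, $v_z(x;S)\le\varepsilon_0$ for every $x\in\mathcal X$.

Let $R=(I+S)^{-1}$. Then $\operatorname{tr}(R\Sigma_\nu^z)\le\varepsilon_0$ for every probability measure $\nu$. Each $S_F$ equals $2t\Sigma^z_\nu$ for some such $\nu$, so $\operatorname{tr}(R^{1/2}S_FR^{1/2})\le2t\varepsilon_0$. The trace is lower semicontinuous on positive operators, so $\operatorname{tr}(R^{1/2}SR^{1/2})\le2t\varepsilon_0$ as well. For every $\nu$ it follows that
$$
d_\nu(t)-1\le N(t\Sigma_\nu^z)\le N(t\Sigma^z_\nu+S)\le\operatorname{tr}\big(R(t\Sigma_\nu^z+S)\big)\le3t\varepsilon_0 .
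$$
Taking the supremum over $\nu$ gives $4t\varepsilon_0\le3t\varepsilon_0$, a contradiction. This proves (11).

*From variance to divergence.* Let $p$ put mass $1/2$ on $z$ and distribute the rest according to $\bar p$. Let $\mathfrak G$ be generated by the algorithm's data and internal randomness. Whenever $\hat q$ is not absolutely continuous with respect to $p$, the divergence is infinite. Replacing $\hat q$ by $p$ on that event, we may assume $\hat q\ll p$. Then
$$
\mathbb D_{\rm KL}[\hat q\|q_t^*]\ge\frac12\int\big(\Xi(x)+\Xi(z)\big)\,\bar p(dx).
$$
Apply Lemma A.7 with $\delta/4$, followed by Markov's inequality. With probability at least $1-\delta$, the set
$$
\{x:\Xi(x)+\Xi(z)<\varepsilon\, v_z(x;S_t^z)\}
$$
has $\bar p$-mass at most $1/4$. On this event, (11) shows that $\Xi(x)+\Xi(z)\ge\varepsilon\varepsilon_0$ on a set of $\bar p$-mass at least $1/4$. The divergence is then at least $\varepsilon\varepsilon_0/8$. ∎

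**Proof of Corollary 2.1.** Combine Theorem 2.2 with Theorem 2.3 at $\delta=1/2$, noting that $d_*(t)-1\ge d_*(t)/3$.

For a finite-rank kernel, $d_*(t)\to\operatorname{rank}k$. To see this, take $\nu$ uniform on designs whose features span the feature space.

For the other two kernels, Janz et al. (2026, Table 1 and Remark 2) prove that, on $[0,1]^D$,
$$
\bar d(t)\asymp(\log t/\log\log t)^D\ \ \text{(squared exponential)},\qquad \bar d(t)\asymp t^{D/(2\alpha+D)}\ \ \text{(Matérn)}.
$$
Lemma A.6 transfers these rates to $d_*(t)$. ∎

### A.6 Performance analysis

**Proof of Corollary 2.2.** Fix $t$, and let $r=\ell_t/Z_t$ and $r^*=\ell_t^*/Z_t^*$. Expanding the square and using $\mathbb E_t\ell_t^*=\ell_t$ gives
$$
\mathbb E_t\Big[\int\ell_t^*\,dq_t^*-\int\ell_t^*\,dq_t\Big]=\mathbb E_tG_t,\qquad G_t:=Z_t^*\int(r^*-r)^2\,dp\ge0 .
$$
The left side is the conditional expected shortfall at evaluation $t+1$.

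Put $\beta=Z_t^*/Z_t$. Then $Z_t^*r^*\le1$ and $Z_t^*r\le\beta$. If $\beta\le2$, the inequality $(r^*-r)^2\le2(r^*+r)\,\Xi$ gives
$$
G_t\le2(1+\beta)\int\Xi\,dp\le6\,\mathrm{KL}_t .
$$
If $\beta>2$, the inequality $(r^*-r)^2\le(r^*)^2+r^2$ gives
$$
G_t\le1+\beta\le10(\beta-1-\log\beta).
$$
The quantity $\beta-1-\log\beta$ is always nonnegative, and $\mathbb E_t\beta=1$. Lemma A.2 therefore yields
$$
\mathbb E_tG_t\le10\,\big(\mathbb E_t\mathrm{KL}_t+\mathbb E_t\log(Z_t/Z_t^*)\big)\le10\,V_t .
$$
The shortfall at the first evaluation is at most one. Summing (7) over $t=1,\dots,T-1$ completes the proof. ∎
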